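# Identifying Finite Mixtures with Unknown Interactions and Confounders of Causally Linked Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sgouritsa et al. (2013) identified the number of components of a nonparametric mixture of product distributions as a tensor rank. We show that the independence assumption can be almost entirely removed. It suffices that each component density is a product of factors none of which involves all the variables. The interaction patterns may be unknown and may differ between components. Under a condition that holds generically, and reduces to linear independence for product distributions, the number of components and their patterns are identifiable. A combinatorial criterion decides which components can themselves be recovered. The results identify finite confounders of variables that also cause each other.

## 1 Introduction

A finite mixture explains dependence among observed variables by a hidden class. Nonparametric identification results usually require the class to explain all of it. Yet within one group of patients a symptom may still cause another, and the symptoms that interact may change from group to group. Let $X_1,\dots,X_d$, $d\ge2$, take values in Borel sets $\mathcal X_j\subseteq\mathbb R$ and have a joint Lebesgue density $p$. Let the class $Z$ take values in $\{1,\dots,m\}$. We study the model

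$$p(x)=\sum_{z=1}^m p_z(x),\qquad p_z(x)=\prod_{C\in\mathcal C_z}\varphi_{z,C}(x_C),\tag{1}$$

where $p_z$ is $P(Z=z)>0$ times the density of the $z$th component. Each $\mathcal C_z$ is a *pattern*: a family of nonempty proper subsets of $[d]=\{1,\dots,d\}$, called *faces*, that cover $[d]$ and of which none contains another. If all faces are singletons, the component is a product distribution. At the other extreme the faces are all sets of size $d-1$. Thus (1) excludes only an interaction of order $d$, and it need not imply any conditional independence.

We ask when $p$ determines (a) the number $m$ and the patterns, and (b) the component distributions and mixing weights. Section 2 shows that, under a regularity condition, (a) is determined for all $d$, all $m$ and all patterns. Theorem 1 of Sgouritsa et al. (2013) is the case of singleton faces. Section 3 gives the criterion for (b), and Section 4 applies both results to confounders. Throughout, functions of $x$ are real and Borel, and identities between them hold almost everywhere.

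## 2 Identifying the Number of Components and Their Patterns

For product components with linearly independent marginals, Sgouritsa et al. (2013) showed that $m$ is the tensor rank of the kernel embedding of $p$, and Kwon & Mbakop (2021) estimated $m$ as the rank of an operator. Kruskal (1977), Lovitz & Petrov (2023) and Wang & Yuan (2026) give conditions weaker than linear independence. Blomenhofer & Lovitz (2026) treat border rank, and Sivan (2026) gives algorithms. These results keep conditional independence, at least between fixed blocks of variables. Work that allows dependence uses conditional independences shared by all components, which come from a Markov chain (Kasahara & Shimotsu, 2009), small separators in the union of the component graphs (Anandkumar et al., 2012), or a common causal graph (Mazaheri et al., 2026). We need no such structure.

### 2.1 Minimal Representations

A *representation* of $p$ is any expression of the form (1), with factors of arbitrary sign. Let $r_C$ be the number of its terms that have $C$ as a face, and let $r_k=\sum_{|C|=k}r_C$.

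**Definition 1 (minimal representation)** *The cost of a representation is $(r_{d-1},\dots,r_1)$. A representation of $p$ is minimal if its cost is lexicographically smallest.*

If $p$ has finite tensor rank, its minimal representations are exactly its tensor rank decompositions. The definition remains meaningful when the tensor rank is infinite.

**Definition 2 (free functions)** *A function of $x_C$ has lower order if it depends on a proper subset of these variables; constants are included. Functions $\varphi_1,\dots,\varphi_r$ of $x_C$ are free if, for every finite tuple $h$ of lower order functions and almost every $x_C$, the numbers $\varphi_1(x_C),\dots,\varphi_r(x_C)$ are algebraically independent over the field $\mathbb Q(h(x_C))$.*

Free functions are nonzero almost everywhere. They stay free when multiplied by lower order functions that are nonzero almost everywhere. We call a representation *free* if, for each $C$, its factors with face $C$ are free. For mixtures we ask slightly less. Call $j$ *isolated* if $\{j\}\in\mathcal C_z$ for all $z$.

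**Definition 3 (regular mixture)** *The mixture (1) is regular if*

1. *for every isolated $j$, the distributions $P(X_j|z)$, $z=1,\dots,m$, are linearly independent;*
2. *for every other face $C$, the factors with face $C$ are free.*

Section 2.4 shows that regularity is typical. The following relation between components appears in both main proofs.

**Definition 4 (coupling)** *Components $z\ne z'$ are coupled through $C\in\mathcal C_z$ and $C'\in\mathcal C_{z'}$ if every face of $\mathcal C_z\cup\mathcal C_{z'}$ is contained in $C$ or in $C'$.*

Equivalently, the other faces of $z$ lie in $C'$ and the other faces of $z'$ lie in $C$. Coupling implies $C\cup C'=[d]$.

### 2.2 Free Factors as Coordinates

Our method is to differentiate $p$ with respect to its factors, although these are only measurable. It borrows from three sources. Polynomials of high strength behave like independent variables (Ananyan & Hochster, 2020), which Erman et al. (2019) proved using derivations. Counting from the highest order downwards is familiar from polynomial regularization (Green & Tao, 2009). Comparing two decompositions through their first derivatives is the idea of Terracini's lemma.

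In this subsection each $x_j$ may be a vector, and we fix a free representation of a function $p$.

**Lemma 1 (local model)** *Let finitely many functions $g_l(x_{S_l})$ with $S_l\subsetneq[d]$ be given, and call $S_l$ the level of $g_l$. For almost every $x$, the ring generated by the numbers $\varphi_{z,C}(x)$ and $g_l(x)$ embeds into the holomorphic functions on a polydisc, with the following properties. Each of the finitely many coordinates has a level, which is a nonempty proper subset of $[d]$. The $\varphi_{z,C}(x)$ become distinct coordinates $t_{z,C}$ of level $C$. Each $g_l(x)$ becomes a function of the coordinates whose levels are contained in $S_l$.*

**Proof.** For each $S\subsetneq[d]$ we build a countable set $\mathcal H_S$ of functions of $x_S$. Initially it contains the factors with face $S$ and the $g_l$ of level $S$.

Process the nonempty sets $S$ by decreasing size. For a finite tuple $g$ from $\mathcal H_S$ and a finite tuple $h$ of lower order functions of $x_S$, let $E(g,h)$ be the set where $g(x_S)$ is algebraically dependent over $\mathbb Q(h(x_S))$. It is Borel because there are countably many integer polynomials. For each $g$, choose countably many $h$ such that the union of their sets $E(g,h)$ contains every other $E(g,h)$ up to a null set. This is done by maximizing the measure of the union under an equivalent probability measure. Add the entries of the chosen $h$ to the corresponding sets $\mathcal H_D$, $D\subsetneq S$.

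Given $x$, let $J_S$, $J_S^-$ and $J_S^*$ be the fields generated over $\mathbb Q$ by the values of the functions in $\mathcal H_D$ for $D\subseteq S$, $D\subsetneq S$ and $D\not\supseteq S$, respectively. For almost every $x$ and every nonempty $S$:

- the factors with face $S$ have algebraically independent values over $J_S^-$;
- a finite tuple from $\mathcal H_S$ whose values are algebraically dependent over $J_S^*$ is already dependent over $J_S^-$.

The first statement is freeness. For the second, fix the variables outside $S$. The generators of $J_S^*$ then become lower order functions of $x_S$, so the exceptional $x_S$ form a null set by construction. Fubini's theorem gives the claim.

Fix such an $x$. For each nonempty $S$, choose among the values of $\mathcal H_S$ a transcendence basis $U_S$ of $J_S$ over $J_S^-$ that contains the values of the factors with face $S$. The second statement, applied by increasing $|S|$, shows that the $U_S$ together are algebraically independent over $J_\emptyset$. Also, $J_S$ is algebraic over $J_\emptyset(U_D:D\subseteq S)$.

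Keep a finite subset $U$ of these basis elements, containing all factors and enough others to make each $g_l(x)$ algebraic over $J_\emptyset$ and the kept elements with levels in $S_l$. Regard $U$ as complex coordinates and $J_\emptyset\subseteq\mathbb R$ as constants. The $g_l(x)$ generate a finite extension of $J_\emptyset(U)$. A local branch of a primitive element embeds this extension into the meromorphic functions on a polydisc. On a smaller polydisc the $g_l$ are holomorphic. Differentiating the minimal polynomial of $g_l$ shows that it does not depend on coordinates with levels not contained in $S_l$. □

We work with germs at a point of the polydisc. Choose it so that the $t_{z,C}$, the $g_l$ and all minors of $(\partial g_l/\partial t_{z,C})$ are nonzero there, except those that vanish identically. Let $\mathcal O_S$ be the ring of germs that depend only on coordinates with levels contained in $S$, so $\mathcal O_\emptyset=\mathbb C$. Put

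$$P_z=\prod_{C\in\mathcal C_z}t_{z,C},\qquad F=\sum_zP_z,\qquad M_{z,C}=P_z\,\mathcal O_C=\frac{\partial F}{\partial t_{z,C}}\,\mathcal O_C\quad(C\in\mathcal C_z).$$

For every nonempty $C\subsetneq[d]$ define the $\mathcal O_C$-modules

$$N_C=\sum_z\ \sum_{D\in\mathcal C_z,\,D\supseteq C}M_{z,D},\qquad N_C^+=\sum_{D\supsetneq C}N_D .$$

The *core* of a pattern $\mathcal A$ is the intersection of its faces. Let $c(\mathcal A)$ be the number of tuples $(z_C)_{C\in\mathcal A}$ with $C\in\mathcal C_{z_C}$ such that any two entries $z_C,z_D$ are equal or are coupled through $C$ and $D$.

**Lemma 2 (modules of derivatives)**

1. *$N_C=N_C^+\oplus\bigoplus_{z:\,C\in\mathcal C_z}M_{z,C}$.*
2. *Let $\mathcal A$ be a pattern with core $K$, and let $T=\bigcap_{C\in\mathcal A}N_C$. Then $T/\sum_{C\in\mathcal A}(T\cap N_C^+)$ is a free $\mathcal O_K$-module of rank $c(\mathcal A)$.*
3. *Let $L_z=\sum_{C\in\mathcal C_z}M_{z,C}$. If $z$ is coupled to no other component, then $L_z\cap\sum_{z'\ne z}L_{z'}=0$.*

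**Proof.** In each coordinate $u$, with base value $u^0$, use the basis $1,\,u,\,(u-u^0)^2,\,(u-u^0)^3,\dots$. Every germ has a unique expansion in the products $b_\alpha$, $\alpha\in\mathbb N^U$, of these functions. This changes only the first two Taylor basis elements in each coordinate, so germs still correspond to coefficient arrays of at most exponential growth. In particular, any set of terms can be deleted from a germ. For spaces defined by restricting the support of the expansion, sums and intersections therefore correspond to unions and intersections of supports.

Let $e_z\in\mathbb N^U$ be the indicator of the coordinates $t_{z,D}$, $D\in\mathcal C_z$. No other face of $z$ lies in $C$, so $M_{z,C}$ consists of all germs supported in

$$A_{z,C}=\{\alpha:\ \alpha_u=(e_z)_u\text{ whenever the level of }u\text{ is not contained in }C\}.$$

Two such sets $A_{z,C}$ and $A_{z',C'}$ meet exactly when $z=z'$ or the components are coupled through $C$ and $C'$. This proves part 3. If $C\subseteq C'$, coupling is impossible, and $z=z'$ forces $C=C'$. This proves part 1.

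By part 1, the exponents in the support of $T$ that belong to no $N_C^+$, $C\in\mathcal A$, form the disjoint union of the sets $\bigcap_{C\in\mathcal A}A_{z_C,C}$ over all tuples $(z_C)$. Each $A_{z,C}$ is defined by fixing some entries of $\alpha$. Hence such an intersection is nonempty exactly when its sets meet pairwise, which happens for $c(\mathcal A)$ tuples. It then fixes precisely the entries whose levels are not contained in $K$. The germs supported in it form a module $b_\beta\mathcal O_K$, and part 2 follows. □

**Lemma 3 (counting factors)** *Suppose $p=H(g_1,\dots,g_n)$ for an integer polynomial $H$ and functions $g_l$ of levels $S_l\subsetneq[d]$. Let $r'_C$ be the number of $g_l$ of level $C$. Let $k\ge1$, and assume $r'_C=r_C$ whenever $|C|>k$. Then $r'_C\ge r_C$ whenever $|C|=k$.*

*Moreover, if $|C|\ge k$ and $r'_C=r_C$, then the matrix $(\partial g_l/\partial t_{z,C})_{z,\,S_l=C}$ is invertible in the local model, and the $g_l$ of level $C$ are free.*

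**Proof.** Write $H_l$ for the germ $(\partial_lH)(g_1,\dots,g_n)$. We use downward induction on $|C|\ge k$, and prove in addition that $r'_C=r_C$ implies $H_l\in N_C$ for all $l$ of level $C$. The chain rule and the induction hypothesis give

$$\frac{\partial F}{\partial t_{z,C}}=\sum_{l:\,S_l\supseteq C}\frac{\partial g_l}{\partial t_{z,C}}H_l\equiv\sum_{l:\,S_l=C}\frac{\partial g_l}{\partial t_{z,C}}H_l\pmod{N_C^+}.\tag{2}$$

By Lemma 2, the $r_C$ left sides are linearly independent over $\mathcal O_C$ modulo $N_C^+$. So the coefficient matrix, whose entries lie in $\mathcal O_C$, has rank $r_C$. This gives $r'_C\ge r_C$. If equality holds, the determinant is a nonzero germ, hence a unit by the choice of the base point. Solving (2) gives $H_l\in N_C$.

For freeness, include any given lower order functions $h$ of $x_C$ in Lemma 1. Their images do not depend on the coordinates $t_{z,C}$. As these coordinates vary, the images of the $g_l$ of level $C$ fill an open set. They are therefore algebraically independent over the field generated by the images of $h$. The embedding is injective, so the same holds for the values at $x$. □

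**Lemma 4 (counting patterns)** *The numbers $c(\mathcal A)$ determine, for every pattern $\mathcal A$, the number $m(\mathcal A)$ of terms with that pattern.*

**Proof.** A tuple counted by $c(\mathcal A)$ is either constant or has distinct entries. Indeed, if $z_C=z_D\ne z_E$ for distinct faces $C,D,E$, then coupling through $C$ and $E$ gives $D\subseteq E$, which is impossible.

Call a pattern *wide* if any two of its faces cover $[d]$. Nonconstant tuples occur only for wide $\mathcal A$. Order the patterns as follows. First come those that are not wide, by decreasing number of faces. Then come the wide ones, by increasing size of the core, with two-face patterns first in case of ties. We show that $c(\mathcal A)$ and the earlier multiplicities determine $m(\mathcal A)$.

There are $m(\mathcal A)+\sigma$ constant tuples, where $\sigma=\sum_{\mathcal C\supsetneq\mathcal A}m(\mathcal C)$. Every $\mathcal C\supsetneq\mathcal A$ is earlier than $\mathcal A$. If $\mathcal C$ is wide, this holds because the complements of its faces are nonempty and disjoint, so its core is strictly smaller. Thus $\sigma$ is known, which settles the patterns that are not wide.

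Let $\mathcal A$ be wide. For $C\in\mathcal A$, let $\nu_C$ count the terms that have the face $C$ and all other faces inside $B_C=\bigcap_{D\in\mathcal A\setminus\{C\}}D$. If such a term has a wide pattern, this pattern is $\{C,D'\}$ with $D'\subseteq B_C$, because $B_C\ne[d]$. Its core is contained in that of $\mathcal A$.

If $|\mathcal A|\ge3$, all these patterns are earlier. The terms counted by different $\nu_C$ are different, and so

$$c(\mathcal A)=m(\mathcal A)+\sigma+\prod_{C\in\mathcal A}\nu_C .$$

If $\mathcal A=\{C,D\}$, a pattern $\{C,D'\}$ with $D'\subsetneq D$ has a strictly smaller core, because $D'\supseteq[d]\setminus C$. Hence $\nu_C=m(\mathcal A)+a$ and $\nu_D=m(\mathcal A)+b$ with known $a,b\ge0$. Exactly $m(\mathcal A)$ of the $\nu_C\nu_D$ pairs are constant, so

$$c(\mathcal A)=\sigma+(m(\mathcal A)+a)(m(\mathcal A)+b).$$

Both expressions are strictly increasing in $m(\mathcal A)\ge0$. □

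### 2.3 Identifying the Number of Components from a Minimal Representation

**Theorem 1 (number of components and patterns)** *A regular mixture (1) is a minimal representation of its density $p$. Every minimal representation of $p$ has exactly $m$ terms, and its patterns are $\mathcal C_1,\dots,\mathcal C_m$ up to order. In particular, two regular mixtures with the same density have the same number of components and the same patterns.*

**Proof.** Let $p=\sum_iq_i$, with $q_i=\prod_{C\in\mathcal D_i}\psi_{i,C}$, be any representation whose cost is at most that of (1). Let $r'_C$ be its face counts.

*Step 1: making the isolated variables free.* Let $I$ be the set of isolated variables of (1). For $j\in I$, let $V_j$ be the span, modulo null functions, of the factors with face $\{j\}$ in both representations. Put $n_j=\dim V_j$. Choose points $a_{j,1},\dots,a_{j,n_j}$ at which a basis of $V_j$ has an invertible evaluation matrix. Such choices have positive measure, by induction and expansion of the determinant. We can therefore also require that the linear relations among these factors hold at the chosen points. Likewise, we require that both representations equal $p$ for almost every $x_{[d]\setminus I}$ when $x_I$ lies on the resulting grid.

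Introduce variables $\xi_j\in\mathbb R^{n_j}$ and set

$$\tilde f(\xi,x_{[d]\setminus I})=\sum_{(l_j)_{j\in I}}\Big(\prod_{j\in I}\xi_{j,l_j}\Big)f\big((a_{j,l_j})_{j\in I},x_{[d]\setminus I}\big).$$

The factors of (1) with face $\{j\}$ become linearly independent linear forms in $\xi_j$, and such forms are free. So $\tilde p=\sum_z\tilde p_z$ is a free representation with the original patterns. If $I=\emptyset$, this step changes nothing.

*Step 2: equality of the face counts.* The second representation writes $\tilde p$ as an integer polynomial in three kinds of functions:

- the $\xi_{j,l}$, of level $\{j\}$;
- the $\psi_{i,C}$ with $C\cap I=\emptyset$, of level $C$;
- the remaining $\psi_{i,C}$ with their $I$-variables set to grid points, of the smaller level $C\setminus I$.

Let $k\ge2$, and suppose $r'_C=r_C$ for all $|C|>k$. Then all faces of size greater than $k$ avoid $I$. Lemma 3 gives $r'_C\ge r_C$ for every $C$ of size $k$ that avoids $I$. For the other sets of size $k$ we have $r_C=0$. The bound on the cost now forces $r'_C=r_C$ for all $|C|=k$. By downward induction this holds for all $|C|\ge2$.

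Consequently the variables in $I$ are also isolated in the second representation, and $\tilde q_i$ is a product with pattern $\mathcal D_i$. Apply Lemma 3 to the factors of the $\tilde q_i$ with $k=1$. Together with the bound on the cost, it gives $r'_C=r_C$ for all $C$. Thus (1) is minimal, and the representation $\sum_i\tilde q_i$ is free.

*Step 3: equality of the patterns.* Take a local model in which the factors of the $\tilde q_i$ become germs $s_{i,C}$, and put $Q_i=\prod_Cs_{i,C}$. Then $F=\sum_iQ_i$. Replace the coordinates $t_{z,C}$ by the $s_{i,C}$, giving $s_{i,C}$ the level $C$, and keep the other coordinates. The Jacobian is block triangular by level, with invertible diagonal blocks by Lemma 3. The same is true after restricting to the levels contained in any $S$. So we obtain a second coordinate system with the same rings $\mathcal O_S$, and Lemma 2 applies in it to $\sum_iQ_i$.

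Let $N'_C$ be the modules of the second representation. The chain rule gives $\partial F/\partial t_{z,D}\in N'_D$, so $N_C\subseteq N'_C$. By symmetry, $N_C=N'_C$ for all $C$. Part 2 of Lemma 2 shows that the two representations have the same numbers $c(\mathcal A)$. By Lemma 4 they have the same patterns, with multiplicities. □

For product components every variable is isolated, so regularity is exactly the full rank assumption of Sgouritsa et al. (2013). Theorem 1 then says that $p$ has tensor rank $m$. This is their theorem, since injective linear embeddings of the factor spaces preserve tensor rank.

The restriction to proper faces cannot be removed. If some components had free factors with face $[d]$, then $p$ itself would be free and would be a regular mixture with a single component.

### 2.4 When Are the Factors Free?

**Lemma 5 (typical factors)**

1. *Let $\varphi_1,\dots,\varphi_r$ be any functions of $x_C$ that are nonzero almost everywhere. For almost every $\theta\in\mathbb R^r$, the tilted functions $\varphi_z\exp\big(\theta_z\prod_{j\in C}\arctan x_j\big)$ are free.*
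2. *Let $f_1,\dots,f_r$ be real polynomials in $x_C$ whose mixed derivatives $\big(\prod_{j\in C}\partial_j\big)f_z$ are linearly independent over $\mathbb Q$. Then $e^{f_1},\dots,e^{f_r}$ are free.*

**Proof.** Put $k=|C|$. An $n$-grid is the product of $n$ values of each variable. We first claim that $r$ functions are free if, for every $n$, their $rn^k$ values on almost every $n$-grid are algebraically independent over $\mathbb Q$.

Otherwise they are dependent over some $b$ lower order functions on a set $E$ of positive measure. The grids contained in $E$ have positive measure, by Jensen's inequality in each variable under an equivalent product probability measure. On such a grid, the lower order functions take at most $bn^{k-1}$ values. Each grid point adds at most $r-1$ to the transcendence degree. The total is at most $bn^{k-1}+(r-1)n^k$, which is less than $rn^k$ for $n>b$. This proves the claim.

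For part 1, on almost every grid the values of the $\varphi_z$ are nonzero and the $n^k$ products of arctangents are linearly independent over $\mathbb Q$. A nonzero integer polynomial in the tilted values is then a nontrivial combination of exponentials of distinct linear forms in $\theta$. It vanishes only on a null set of $\theta$. There are countably many such polynomials, so Fubini's theorem applies.

For part 2, a nontrivial integer combination of the values of the $f_z$ on a grid is a nonconstant polynomial in the grid coordinates. To see this, take the mixed derivative in the coordinates of a grid point that occurs in it. Exponentials of polynomials with nonconstant differences are linearly independent, as their growth along a generic line shows. So a nonzero integer polynomial in the values of the $e^{f_z}$ is a nonzero analytic function of the grid. □

Thus every mixture (1) with positive factors becomes regular after almost every tilt and renormalization, however small the tilt. No smoothness is required. Part 2 gives explicit cases. For example, a Gaussian mixture in $d\ge3$ dimensions is regular if, in each off-diagonal position, the entries of the $m$ precision matrices are linearly independent over $\mathbb Q$.

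Linear independence alone is not enough for interacting factors. The density

$$a(x_1,x_2)b_1(x_1)\,c_1(x_3)+a(x_1,x_2)b_2(x_1)\,c_2(x_3)$$

can have two components with pattern $\{12,3\}$ and linearly independent factors. It is also a single component with pattern $\{12,13\}$.

## 3 Identifiability of the Components and Their Weights

We turn to question (b). Product components are in general not identifiable for $d=2$ (Hall & Zhou, 2003). They are identifiable for $d\ge3$ under linear independence, and the same holds for three conditionally independent blocks (Allman et al., 2009). Kasahara & Shimotsu (2009) and Higgins & Jochmans (2023) identify mixtures of Markov chains. For general patterns, the distinction between two and three variables is replaced by the presence or absence of coupling.

**Theorem 2 (components and weights)** *Let (1) be regular.*

1. *Suppose $z$ is coupled to no other component, and let $K$ be the core of $\mathcal C_z$. For every minimal representation $p=\sum_iq_i$ there is a measurable index $i(x_K)$, ranging over terms with pattern $\mathcal C_z$, such that $p_z(x)=q_{i(x_K)}(x)$. In particular, if $K=\emptyset$, then $p_z$ is a term of every minimal representation.*
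2. *Suppose $z$ and $z'$ are coupled. Then $p$ has a continuum of minimal representations in which these two terms vary. If their factors lie between positive constants, a continuum of these representations are regular mixtures.*

**Proof.** For part 1, we use Steps 1–3 of the previous proof. If $I\ne\emptyset$, then $K=\emptyset$, and $\tilde p_z=\tilde q_i$ implies $p_z=q_i$ because evaluation is injective on each $V_j$. We may thus assume that both representations are free. For almost every $x$ we have a local model with the two coordinate systems of Step 3.

Call a vector field $\delta$ *admissible* if it maps each $\mathcal O_S$ into itself. Then $\delta P_{z'}\in L_{z'}$ for all $z'$, and part 3 of Lemma 2 gives

$$\delta F\in L_z\quad\Longrightarrow\quad\delta P_z=\delta F.\tag{3}$$

In the second coordinate system, the fields $\vartheta_{i,C}=s_{i,C}\,\partial/\partial s_{i,C}$ are admissible. So are the derivatives in the remaining coordinates. These derivatives and the differences $\vartheta_{i,C}-\vartheta_{i,D}$ annihilate $F$, and by (3) they annihilate $P_z$. Hence, with local branches of the logarithm,

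$$P_z=e^{G(y_1,\dots,y_m)},\qquad y_i=\log Q_i .$$

On functions of $y$, each $\vartheta_{i,C}$ acts as $\partial_i=\partial/\partial y_i$.

Fix $i$ and put $k=|\mathcal D_i|$. For every $D\subsetneq[d]$, some $C\in\mathcal D_i$ is not contained in $D$. For this $C$, the field $\vartheta_{i,C}$ annihilates $\mathcal O_D$, and it acts on $Q_{i'}\mathcal O_D$ as multiplication by $1$ or $0$. Now $\log P_z\in\sum_{D\in\mathcal C_z}\mathcal O_D$. Also $P_z\in\sum_{i'}\sum_{D\in\mathcal D_{i'}}Q_{i'}\mathcal O_D$, because $N_C=N'_C$ for all $C$. The fields commute, so applying $\prod_C\vartheta_{i,C}$ and $\prod_C\vartheta_{i,C}(\vartheta_{i,C}-1)$, respectively, gives

$$\partial_i^kG=0,\qquad \partial_i^k(\partial_i-1)^ke^G=0 .$$

By the first equation, $G$ is a polynomial in $y_i$ when the other arguments are fixed. If its degree were $\ell\ge2$, the left side of the second equation would be $e^G$ times a polynomial of degree $2k(\ell-1)$. So $G$ is affine in $y_i$, and the second equation makes its slope $0$ or $1$. By continuity the slope is constant. It follows that

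$$P_z=\lambda\prod_{i\in E}Q_i$$

for a constant $\lambda\ne0$ and a set $E$ of indices.

This product is a basis element in the expansion of Lemma 2 for the second coordinates. Its exponent must therefore lie in the support of one of the spaces $Q_{i'}\mathcal O_D$. Every pattern has a face not contained in $D$, and comparing exponents at these faces gives $E=\{i'\}$. For $C\in\mathcal D_{i'}$ we now have $\vartheta_{i',C}F=Q_{i'}\in L_z$. So (3) gives $\lambda=1$, that is, $P_z=Q_{i'}$.

Since $\log P_z\in\sum_{D\in\mathcal D_{i'}}\mathcal O_D$ depends on each $t_{z,C}$, every face of $\mathcal C_z$ lies in a face of $\mathcal D_{i'}$. The converse holds by symmetry, so the patterns are equal. The embedding is injective. Hence, for almost every $x$, we have $p_z(x)=q_i(x)$ for some $i$ with $\mathcal D_i=\mathcal C_z$. Let $i(x)$ be the least such index.

Fix $C\in\mathcal C_z$ and two values $v,v'$ of the variables outside $C$. Suppose that $i=i(x_C,v)$ and $i'=i(x_C,v')$ differ and that all factors are nonzero at both points. Dividing the two equalities expresses $\psi_{i,C}(x_C)/\psi_{i',C}(x_C)$ as a ratio of products of lower order functions of $x_C$. The second representation is free, so this happens only for a null set of $x_C$. By Fubini's theorem, $i(x)$ does not depend on the variables outside $C$. This holds for every $C\in\mathcal C_z$, so $i(x)$ is a function of $x_K$.

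For part 2, let the coupling be through $C$ and $C'$. Write $p_z=\varphi_{z,C}B$ and $p_{z'}=\varphi_{z',C'}B'$, where $B$ is a function of $x_{C'}$ and $B'$ is a function of $x_C$. For every $\varepsilon$,

$$p_z+p_{z'}=(\varphi_{z,C}+\varepsilon B')B+(\varphi_{z',C'}-\varepsilon B)B' .$$

The cost is unchanged. Under the stated bounds, both terms are positive for small $\varepsilon$. The function $B'$ is either the factor $\varphi_{z',C}$ or a product of lower order functions of $x_C$, and similarly for $B$. In either case regularity is preserved. □

The dependence on $x_K$ in part 1 is a real ambiguity: two components with the same pattern can exchange labels on any measurable set of values of $x_K$. It disappears if the pattern occurs only once. It also disappears if the terms of both representations are real analytic on a product of open intervals.

For $d=3$, the theorem identifies any number of regular components of the form

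$$a_z(x_1,x_2)\,b_z(x_2,x_3)\,c_z(x_1,x_3),$$

although this form imposes no conditional independence. For $d=4$, it identifies a regular mixture of three components with patterns $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$, although each has only two independent blocks.

## 4 Causality: Identifying Confounders in the Presence of Direct Links

Sgouritsa et al. (2013, Theorem 5) identify a confounder when the tensor rank is finite, which under their assumptions excludes all direct links among the observed variables. Gordon et al. (2023) allow links in a known sparse directed acyclic graph (DAG). Mazaheri et al. (2026) generically recover the equivalence class of a DAG shared by a known number $m$ of classes. They use rank tests, which for binary data and degree $\Delta$ succeed with $O(\Delta^3\log m)$ variables. Saeed et al. (2020) let the DAG vary and recover a summary graph of the mixture.

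Let $W$ be a hidden variable with $m$ values that is not caused by the observed variables $Y_1,\dots,Y_d$. Given $W=w$, let their density factorize along a DAG $G_w$. Both $m$ and the graphs are unknown. The *family* of a vertex consists of the vertex and its observed parents. Let $\mathcal C_w$ be the set of inclusion-maximal families of $G_w$. By acyclicity, each is the family of exactly one vertex.

**Assumption 1 (regular mechanisms)**

1. *In no $G_w$ does a variable have all the others as parents.*
2. *If $Y_j$ has no neighbours in any $G_w$, then the distributions $P(Y_j|w)$ are linearly independent.*
3. *The conditional densities of the other variables given their parents are positive. For each $C$, those among them that have family $C$ and come from a value $w$ with $C\in\mathcal C_w$ are free.*

By Lemma 5, part 3 holds after almost every tilt of arbitrary positive mechanisms. Renormalizing a conditional density multiplies it by a function of the parents, which has lower order.

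**Theorem 3 (confounders with direct links)** *Among all models satisfying Assumption 1, $P(Y_1,\dots,Y_d)$ determines the number of values of $W$ and the sets $\mathcal C_w$ up to order. If no two values are coupled and every $\mathcal C_w$ has an empty core, it determines $P(Y_1,\dots,Y_d,W)$ up to relabelling $W$. Under faithfulness within each class, it then also determines the Markov equivalence class of every $G_w$.*

**Proof.** Absorb each conditional density whose family is not maximal into one whose family is maximal and contains it. Absorb $P(w)$ into any factor. These operations multiply the factors by positive lower order functions, so the result is a regular mixture with patterns $\mathcal C_w$. Theorem 1 gives the first claim.

Under the further hypotheses, Theorem 2 shows that each of its $m$ distinct terms is among the $m$ terms of any other model satisfying Assumption 1. This gives the second claim. Under faithfulness, the conditional independences of $P(Y_1,\dots,Y_d|w)$ determine the equivalence class of $G_w$. □

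Suppose all graphs have degree at most $\Delta$. A family has at most $\Delta+1$ members, and a variable shares a family with at most $\Delta^2$ others. All graphical conditions of Theorem 3 therefore hold when

$$d\ge\max(2\Delta+3,\ \Delta^2+2),$$

whatever the value of $m$. For $\Delta=0$ this is the condition $d\ge3$ of Sgouritsa et al. (2013). For a common DAG, it suffices that there are at least three maximal families and that no variable belongs to all of them. A chain of four variables is an example.

## 5 Conclusion

We extended the rank theorem for mixtures of product distributions to components with unknown interactions of any order below $d$. The number of components and their patterns are identifiable for every regular mixture. Coupling and label exchange on a core are the only obstructions to recovering the components. The results concern the population distribution and do not provide an estimator. Freeness excludes factors shared between components, so the theorems complement those that weaken linear independence for product mixtures.
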